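# Communication-Aware Collaborative Learning at Every Noise Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Heinecke and Reyzin showed that $k$ players can learn a class of VC-dimension $d$ to error $\epsilon$ with nearly optimal sample complexity while communicating $\tilde O(d\log k\log(1/\epsilon))$ samples, provided that the classification noise rate is at most $\epsilon$. Under the same assumption, we reduce the communication to $O(d\log(k/\epsilon))$ samples. We prove lower bounds showing that our algorithm is optimal up to constants, in both samples drawn and samples communicated, when $k=O(d)$ and $1/\epsilon$ is at most polynomial in $k$. We then remove the assumption on the noise. For every noise rate below $1/2$, we attain the best known sample complexity up to logarithmic factors while communicating $O(d\log^7 k\log(1/\epsilon))$ samples, a number that does not depend on the noise rate.

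## Introduction

In the collaborative PAC model of Blum et al. (2017), each of $k$ *players* has its own distribution over a common domain, and one unknown target function labels all the data. In the *personalized* setting, every player must obtain a classifier with error at most $\epsilon$ on its own distribution. In the *centralized* setting, a single classifier must serve all players. Collaboration lowers the *overhead*, the factor by which the sample complexity exceeds that of one learner, from $k$ to about $\log k$.

This saving requires moving data between players, which can be expensive. Blum, Heinecke and Reyzin (2021) showed that only a small part of the data has to move. Their result leaves two questions. Their algorithm restarts boosting $\log k$ times, so its communication contains the product $\log k\cdot\log(1/\epsilon)$. Is this product needed? Their algorithm also requires the noise rate to be at most $\epsilon$, so hospitals whose records are 10% mislabeled cannot use it to reach 1% error. Is low communication possible at higher noise rates?

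We answer both questions. First, we replace the product by a sum (Theorem 5). We show that $\Omega(d\log k)$ samples must be communicated by any algorithm with overhead at most $k^{0.99}$, and that $\Omega(d\log k/\epsilon)$ samples must be drawn (Theorem 6 and Corollary 7). Second, we give an algorithm for all noise rates below $1/2$ whose communication is logarithmic in $1/\epsilon$ (Theorem 11). At constant noise rates, earlier sample-efficient algorithms communicate at least on the order of $d/\epsilon$ samples.

Both upper bounds also hold for centralized learning. The Appendix contains this extension of Theorem 11, together with the deferred proofs.

## Previous work

The best known noiseless sample complexity is $O((d+k)\log(k/\delta)/\epsilon)$, obtained with multiplicative weights over the players (Chen, Zhang and Zhou 2018; see also Nguyen and Zakynthinou 2018). The result we improve combines the algorithm of Blum et al. (2017) with distributed boosting (Balcan et al. 2012; Chen, Balcan and Chau 2016).

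**Theorem 1** (Blum, Heinecke and Reyzin 2021, Theorems 9, 10, 22 and 23). *Suppose that $k\ln k=O(d)$, that $\delta$ is constant, and that all noise rates are at most $\epsilon\le 1/4$. Then personalized learning is possible with $\tilde O(d\log k/\epsilon)$ samples, of which $\tilde O(d\log k\log(1/\epsilon))$ are communicated.*

The sample bound here hides a factor of at least $\log(1/\epsilon)$, which comes from the VC-dimension of the boosted class.

For a general noise rate $\eta$, Hanashiro, Shetty and Jaillet (2026) obtain the sample complexity
$$\tilde O\left(\frac{d+k}{\epsilon(1-2\eta)^2}+\frac{k\eta}{\epsilon^2(1-2\eta)^2}\right)\tag{1}$$
in our normalization. Their algorithm gathers its training sets in one place. At $\eta=1/4$ they prove the lower bound $\Omega(d/\epsilon+k\min\{1/\epsilon^2,d/\epsilon\})$. So the second term of (1), which is absent from the general-noise bound stated by Blum, Heinecke and Reyzin, cannot be dropped, and we use (1) as the benchmark.

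Under adversarial noise, communication polylogarithmic in $1/\epsilon$ is impossible in general (Kane et al. 2019; Filmus, Mehalel and Moran 2022). Kalai and Servedio (2003) give a barrier to efficient black-box boosting below the noise rate. It does not apply to our algorithm for high noise rates, which is neither black-box nor polynomial-time.

Blum et al. (2017) prove that overhead $\Omega(\log k)$ is necessary when $k=d$. Chen, Zhang and Zhou (2018) state an $\Omega(d\log k/\epsilon)$ bound for general $d$. For $d>k$, however, their construction consists of $k$ problems of dimension $\Theta(d/k)$, which can be solved separately with $O((d+k\log k)/\epsilon)$ samples by Hanneke (2016). Awasthi, Haghtalab and Zhao (2023, Problem 2) later list the $d\log k$ term as open. Corollary 7 proves that it is necessary.

Several of our ingredients are borrowed. We use boosting by filtering and its interpretation as compression (Freund 1995), smooth boosting (Servedio 2003), and the player weights mentioned above. Lemma 4 is a product form of the unbiased loss of Natarajan et al. (2013), similar to probabilistic error cancellation (Temme, Bravyi and Gambetta 2017). Building a candidate list from all labelings of a small sample follows Hopkins et al. (2022). Our lower bound uses polynomial secret sharing (Shamir 1979). Haghtalab, Montasser and Qiao (2025) used players with hidden difficulty levels to prove lower bounds on adaptivity.

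## Background

Let $H\subseteq\{0,1\}^X$ have VC-dimension $d\ge1$, let $h^*\in H$ be the target, and let $\mathrm{err}_D(f)=\Pr_{x\sim D}[f(x)\ne h^*(x)]$. Player $i$ draws points from $D_i$. Each point comes with its true label, flipped independently with a known probability $\eta_i<1/2$. An algorithm *succeeds* if every player $i$ ends with a classifier whose error on $D_i$ is at most $\epsilon$. We assume $k\ge2$, $\epsilon\le1/4$ and $\delta\le1/2$, and the usual measurability conditions.

Write $\eta=\max_i\eta_i$ and $\beta=1-2\eta$. Player $i$ flips each of its labels once more with probability $(\eta-\eta_i)/(1-2\eta_i)$, so we may assume that all noise rates equal $\eta$. A classifier $f$ then disagrees with a noisy label with probability $\eta+\beta\,\mathrm{err}_D(f)$ (Angluin and Laird 1988).

As in Theorem 1, the players and a center share a blackboard, whose contents determine who acts next. They may write bits. A player may also *post a sample*, meaning a point it has drawn together with a label of its choice. (If labels must be posted as drawn, the chosen label costs one more bit.) Samples drawn, samples posted and bits are counted separately. Every call to a procedure uses fresh samples and fresh randomness.

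A *pool* consists of $M=\lceil 2/\epsilon\rceil$ independent points from one distribution $D$. We measure a classifier by the probability that it errs somewhere in a pool,
$$\phi_D(f)=1-(1-\mathrm{err}_D(f))^M.$$
Since $1-(1-1/M)^M>1-1/e>5/8$,
$$\phi_D(f)\le 5/8\quad\Longrightarrow\quad \mathrm{err}_D(f)\le 1/M\le\epsilon/2.\tag{2}$$

Let $\mathrm{conv}(H)$ be the set of finite convex combinations of members of $H$. For a multiset $S$ of labeled points, $\mathrm{ERM}(S)\in H$ minimizes the number of mistakes on $S$, and $\mathrm{LS}(S)\in\mathrm{conv}(H)$ minimizes the squared loss on $S$. Ties are broken by a public rule that depends only on the multiset. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$.

The next standard bound combines symmetrization, contraction, and the $O(\sqrt{d/n})$ bound on the Rademacher averages of $H$ and its convex hull (see Boucheron, Bousquet and Lugosi 2005, Section 3).

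**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent, not necessarily identically distributed. Let $\psi(z,x,y)\in[-1,1]$ be 2-Lipschitz in $z\in[0,1]$, and put $\psi_a(p)=\psi(p(x_a),x_a,y_a)$. Then*
$$\mathbb E\sup_{p\in \mathrm{conv}(H)}\frac1n\sum_{a=1}^n\big(\mathbb E\psi_a(p)-\psi_a(p)\big)\le C_0\sqrt{d/n}.$$

In particular, with $\psi=|z-y|$, the expected risk of ERM on $n$ i.i.d. examples exceeds the risk of $h^*$ by at most $C_0\sqrt{d/n}$.

## Communication-aware personalized learning

This section treats the range $\eta\le\epsilon$ of Theorem 1, which includes the noiseless case. We run boosting only once, reweighting players and points in the same rounds. Table 1 compares the costs.

**Table 1: Noiseless costs, for $k\ln k=O(d)$ and constant $\delta$**

| | Sample complexity | Samples communicated |
|---|---|---|
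| Learning separately | $\tilde O(kd/\epsilon)$ | $0$ |
| Chen, Zhang and Zhou | $O(d\log k/\epsilon)$ | $O(d\log k/\epsilon)$ |
| Blum, Heinecke and Reyzin | $\tilde O(d\log k/\epsilon)$ | $\tilde O(d\log k\log(1/\epsilon))$ |
| Pooled Boosting (Theorem 5) | $O(d\log(k/\epsilon)/\epsilon)$ | $O(d\log(k/\epsilon))$ |
| Our lower bounds | $\Omega(d\log k/\epsilon)$ | $\Omega(d\log k)$ at overhead $\le k^{0.99}$ |

### Boosting with pools

Fix a distribution $D$, a classifier $f$ called the *guide*, and classifiers $h_1,\dots,h_T$. Let $c_t(x)=|\{s<t:h_s(x)\ne f(x)\}|$. The *pick distribution* $\mu_t$ is the law of the point obtained by drawing a pool $x_1,\dots,x_M$ and selecting $x_a$ with probability proportional to $2^{c_t(x_a)}$. One draw from $\mu_t$ costs exactly $M$ samples, and no normalizing constant has to be estimated.

**Lemma 3.** *If $T\ge11\ln M$, the majority vote $g$ of $h_1,\dots,h_T$ satisfies*
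$$\phi_D(g)\le\phi_D(f)+\frac4T\sum_{t=1}^T\mathrm{err}_{\mu_t}(h_t).$$

*Proof.* Fix a pool on which $f$ agrees with $h^*$. Let $w_{t,a}$ be the selection probabilities in round $t$, and put $\Psi_t=\ln\big(\frac1M\sum_a2^{c_t(x_a)}\big)$. Then $\Psi_1=0$ and
$$\Psi_{t+1}-\Psi_t=\ln\Big(1+\sum_aw_{t,a}\mathbf 1[h_t(x_a)\ne h^*(x_a)]\Big).$$
If $g$ errs at some $x_a$, then $c_{T+1}(x_a)\ge T/2$, so $\Psi_{T+1}\ge\frac T2\ln2-\ln M\ge T/4$. Using $\ln(1+z)\le z$, we conclude that every pool satisfies
$$\mathbf 1[g\text{ errs on it}]\le \mathbf 1[f\text{ errs on it}]+\frac4T\sum_{t,a}w_{t,a}\mathbf 1[h_t(x_a)\ne h^*(x_a)].$$
Now take the expectation over the pool. ∎

In this section the guide is $h^*$. A player with noisy labels cannot evaluate this guide, so it uses the following procedure, called PICK.

1. Draw a pool with its noisy labels.
2. Flip each label independently with probability $\eta$. Call the results $y'_1,\dots,y'_M$, and let $\sigma$ be the parity of the number of flips made in this step.
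3. Select $a$ with probability proportional to $2^{|\{s<t:\,h_s(x_a)\ne y'_a\}|}$, and return $(x_a,y'_a\oplus\sigma)$.

When $\eta=0$, the output is a correctly labeled draw from $\mu_t$.

**Lemma 4.** *Let $\kappa=\beta^M$ and $\nu=(1-\kappa)/2$. Every classifier $h$ mislabels the output of PICK with probability exactly $\nu+\kappa\,\mathrm{err}_{\mu_t}(h)$. If $\eta\le\epsilon$, then $\kappa\ge2^{-9}$.*

### Communication-efficient personalized learning

> **Algorithm 1: Pooled Boosting**
>
> Set $\tau=\kappa/32$, $m=\lceil C_0^2d/\tau^2\rceil$, $T=\lceil\tau^{-2}\ln(2kM/\delta)\rceil$ and $\theta=\sqrt{8\ln k/T}$.
>
> For $t=1,\dots,T$:
> 1. Let $\lambda_t$ be the distribution on players with $\lambda_t(i)\propto\exp(\theta\sum_{s<t}b_{i,s})$. The center draws $m$ players independently from $\lambda_t$ and announces how often each was drawn.
> 2. Each player posts that many outputs of PICK. Let $h_t$ be the ERM of these $m$ samples.
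> 3. Each player $i$ calls PICK once more. It writes $b_{i,t}=1$ if $h_t$ mislabels the result, and $b_{i,t}=0$ otherwise.
>
> Every player outputs the majority vote $g$ of $h_1,\dots,h_T$.

**Theorem 5.** *If $\eta\le\epsilon$, Pooled Boosting succeeds with probability at least $1-\delta$, with one classifier for all players. It draws*
$$O\Big(\frac{d+k}{\epsilon}\log\frac{k}{\epsilon\delta}\Big)$$
*samples. It communicates*
$$O\Big(d\log\frac k{\epsilon\delta}\Big)$$
*samples and $O\big(k\log(2+d/k)\log\frac k{\epsilon\delta}\big)$ bits.*

*Proof.* Let $e_{i,t}$ be the error of $h_t$ on player $i$'s pick distribution in round $t$, and let $\bar b_t=\sum_i\lambda_t(i)b_{i,t}$. By Lemma 4, the conditional mean of $b_{i,t}$ given $h_t$ and the earlier rounds is $\nu+\kappa e_{i,t}$.

Given the earlier rounds, the posted samples are i.i.d. from the $\lambda_t$-mixture of the players' PICK outputs. The risk of $h^*$ on this mixture is $\nu$, so Lemma 2 gives
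$$\mathbb E[\bar b_t\mid\text{earlier rounds}]\le\nu+\tau.\tag{3}$$
By the Azuma–Hoeffding inequality, with probability at least $1-(k+1)e^{-2\tau^2T}\ge1-\delta$,
$$\sum_t\bar b_t\le(\nu+2\tau)T\qquad\text{and}\qquad\sum_tb_{i,t}\ge(\nu-\tau)T+\kappa\sum_te_{i,t}\quad\text{for all }i.$$
For every sequence of bits, exponential weights guarantees
$$\max_i\sum_tb_{i,t}\le\sum_t\bar b_t+\sqrt{(T/2)\ln k}$$
(Cesa-Bianchi and Lugosi 2006, Theorem 2.2), and the last term is at most $\tau T$. Hence $\sum_te_{i,t}\le4\tau T/\kappa=T/8$ for every $i$. Lemma 3 gives $\phi_{D_i}(g)\le1/2$, and (2) gives correctness.

Each round draws $(m+k)M$ samples, posts $m$ samples, and uses $O(k+\log\binom{m+k}{k})$ bits. Since $\tau\ge2^{-14}$, the stated bounds follow. ∎

### Lower bounds for personalized learning

Players who learn separately communicate nothing, so a lower bound on communication must depend on the sample budget.

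**Theorem 6.** *Let $d\ge180$ and $\epsilon\le1/8$, and let $k,n,b$ be given. There is a finite class of VC-dimension at most $d$ with the following property. Suppose an algorithm always draws at most $n$ samples, sends at most $b$ messages (bits or samples), and succeeds with probability at least $2/3$ on every noiseless instance. Then on some instance the expected number of samples it communicates is at least*
$$\frac d{1800}\Big(\log_2\frac{k}{1+\epsilon n/d}-17\Big).$$
*This holds even with shared randomness.*

The class depends on $b$, but the bound does not. In the hard instance, the target is a sequence of secrets, and each secret is shared among about half of the players who share the preceding one. Until $\Omega(d)$ shares of one secret have been posted, nobody can tell who holds shares of the next.

**Corollary 7.** *There are absolute constants $c,k_0>0$ such that for all $d\ge180$, $k\ge k_0$ and $\epsilon\le1/8$, some class of VC-dimension at most $d$ requires more than $cd\log_2k/\epsilon$ samples for noiseless personalized learning with success probability $2/3$, even with unrestricted communication.*

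Thus, for constant $\delta$, $k=O(d)$ and $\epsilon\ge k^{-O(1)}$, Pooled Boosting is optimal up to constants in both samples drawn and samples communicated. For smaller $\epsilon$, we do not know whether the additive $d\log(1/\epsilon)$ in the communication is necessary.

## Communication-aware personalized learning with classification noise

We now allow any $\eta<1/2$. When $\eta\gg\epsilon$, almost every point at which a good classifier disagrees with the observed label is merely mislabeled, so posting such points conveys little. A player could first remove the noise by learning on its own, but this costs about $d/\epsilon$ samples per player.

We let a few players pay this price and then help the others. After about $2^j$ random players have contributed to the blackboard, another random player can describe an accurate classifier by about $d/2^j$ of its own points, up to logarithmic factors. It therefore learns as if the dimension were $d/2^j$, and we can afford twice as many contributors at the next level. There are about $\log k$ levels, so the error must grow only additively from one level to the next.

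**Table 2: Costs at a general noise rate $\eta<1/2$, for constant $\delta$**

| | Sample complexity | Samples communicated |
|---|---|---|
| Learning separately | $\tilde O(kd/(\epsilon\beta^2))$ | $0$ |
| Hanashiro, Shetty and Jaillet | bound (1) | $\tilde O(d/(\epsilon\beta^2))$ |
| Relayed Boosting (Theorem 11) | bound (1) | $O(d\log^7k\log(1/\epsilon))$ |

Throughout this section,
$$J=1+\lfloor\log_2\min\{k,d\}\rfloor,\qquad T=\lceil11\ln M\rceil,\qquad\gamma=\frac1{96(J+1)},\qquad\alpha=\frac\gamma{8(J+1)},$$
and $m_s=\lceil4C_0^2d/(2^s\alpha^2)\rceil$ for $0\le s\le J$. Since $2^J\le2d$, we have $2^sm_s=O(dJ^4)$.

### Weak learning with classification noise

We first show how to reach error $\gamma$. A *source* is a randomized procedure that selects a player and has it privately construct a distribution $\mu$ from which it can draw examples with noise rate $\eta$. Separate calls to a source give i.i.d. distributions.

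> **Algorithm 2: The relay**
>
> **Procedure** $\mathrm{WEAK}_s(\mu,B)$, where $B$ is a multiset of posted samples:
> 1. Draw $m_s$ points from $\mu$. For each of their $2^{m_s}$ labelings $K$, form the candidate $\mathrm{LS}(B\cup K)$.
> 2. Draw $\lceil13m_s/(\alpha\beta)^2\rceil$ noisy examples from $\mu$. Return the candidate $p$ with the least empirical mean of $p(x)^2-2p(x)(y-\eta)/\beta$.
>
> **Procedure** $\mathrm{RELAY}_j(\text{source})$:
> 1. Set $B_0=\emptyset$.
> 2. For $s=1,\dots,j$, call the source $2^s-1$ times. For each call, the selected player computes $q=\mathrm{WEAK}_{s-1}(\mu,B_{s-1})$ and draws $m_s$ fresh points from $\mu$. It labels each point $x$ independently, with label 1 having probability $q(x)$, and posts them. Let $B_s$ be the multiset of samples posted in step $s$.
> 3. Return $B_j$.

The posted labels may be systematically wrong. Least squares does not amplify this error, because projection onto a convex set containing $h^*$ cannot increase the distance to $h^*$.

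**Lemma 8.** *Let $0\le j\le J$, let $B_j$ be the output of $\mathrm{RELAY}_j$, and let $\mu$ come from an independent call to the same source. Then $h=\mathbf 1[\mathrm{WEAK}_j(\mu,B_j)\ge1/2]$ satisfies $\mathbb E\,\mathrm{err}_\mu(h)\le\gamma$.*

### Communication-efficient personalized learning with classification noise

We apply the relay to pick distributions, taking the classifiers learned at level $j-1$ as the guides at level $j$. A player who knows its guide selects a point from a pool without looking at the observed labels. The selected point, with its observed label, is therefore an example from the pick distribution with noise rate $\eta$.

At level $j$ the blackboard holds multisets $B_{j,1},\dots,B_{j,T}$, all empty for $j=0$. For a labeled list $K$, define
$$h^K_{j,t}=\mathbf 1[\mathrm{LS}(B_{j,t}\cup K)\ge1/2].$$
The main loop below removes satisfied players as in Blum et al. (2017), with a test of the size used by Hanashiro, Shetty and Jaillet (2026).

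> **Algorithm 3: Relayed Boosting**
>
> Set $N=\{1,\dots,k\}$. Repeat for $P=\lceil\log_4(2k/\delta)\rceil$ phases, or until $N$ is empty:
> 1. For $j=1,\dots,J$, and within each $j$ for $t=1,\dots,T$, set $B_{j,t}=\mathrm{RELAY}_j(\mathrm{SOURCE}_{j,t})$.
> 2. Each $i\in N$ computes $f_i=\mathrm{STRONG}_J(i)$ and tests it on $\lceil48(\eta+\epsilon)(\beta\epsilon)^{-2}\ln(8kP/\delta)\rceil$ noisy examples. If the empirical error is at most $\eta+3\beta\epsilon/4$, the player keeps $f_i$ and announces that it leaves $N$.
>
> **Procedure** $\mathrm{STRONG}_j(i)$:
> 1. For each $t\le T$, draw $m_j$ pools from $D_i$. A *key* selects one point and one label for every pool, giving lists $K_1,\dots,K_T$. Its candidate is the majority vote of $h^{K_1}_{j,1},\dots,h^{K_T}_{j,T}$. There are $(2M)^{Tm_j}$ keys.
> 2. Return the candidate with the fewest mistakes on $\lceil5MTm_j\ln(2M)/(\gamma\beta)^2\rceil$ fresh noisy examples from $D_i$.
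>
> **Procedure** $\mathrm{SOURCE}_{j,t}$:
> 1. The center selects $i\in N$ uniformly, and player $i$ computes the guide $f=\mathrm{STRONG}_{j-1}(i)$.
> 2. For $u=1,\dots,t-1$, the player computes $h_u=\mathbf 1[\mathrm{WEAK}_j(\mu_u,B_{j,u})\ge1/2]$. Here $\mu_u$ is the pick distribution determined by $D_i$, $f$ and $h_1,\dots,h_{u-1}$.
> 3. The resulting distribution is $\mu_t$.

The procedures WEAK and STRONG use no communication. The next lemma controls the selection step of STRONG. It is a standard fast-rate bound for finite classes, expressed in terms of $\phi$.

**Lemma 9.** *Let $G$ be a finite set of classifiers containing $g$. Let $\hat f\in G$ have the fewest mistakes on $n\ge5M\ln|G|/(\gamma\beta)^2$ fresh noisy examples from $D$. Then $\mathbb E\,\phi_D(\hat f)\le\phi_D(g)+2\gamma$.*

Together with Lemmas 3 and 8, this shows that each level adds at most $6\gamma$ to the expected value of $\phi$.

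**Lemma 10.** *Condition on the start of a phase, and let $I$ be an independent uniform member of $N$. Then $\mathbb E\,\phi_{D_I}(\mathrm{STRONG}_j(I))\le6(j+1)\gamma$ for $0\le j\le J$.*

**Theorem 11.** *For every $\eta<1/2$, Relayed Boosting succeeds with probability at least $1-\delta$. With $J=1+\lfloor\log_2\min\{k,d\}\rfloor$, it draws*
$$O\left(\frac{d+k}{\epsilon(1-2\eta)^2}\,J^{10}\log^3\frac1\epsilon\,\log\frac k\delta+\frac{k(\eta+\epsilon)}{\epsilon^2(1-2\eta)^2}\log^2\frac k\delta\right)$$
*samples. It communicates*
$$O\Big(dJ^6\log\frac k\delta\log\frac1\epsilon\Big)$$
*samples and $O(kJ^2\log\frac k\delta\log\frac1\epsilon)$ bits.*

The sample complexity agrees with (1) up to logarithmic factors, whose exponents we have not optimized. At $\eta=1/4$, the better of Relayed Boosting and separate learning therefore meets the lower bound of Hanashiro, Shetty and Jaillet up to such factors.

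## Appendix A: Communication-Aware Personalized Learning

### Proof of Lemma 4

Condition on the points of the pool. For one coordinate, give an outcome the sign $-1$ if the player flipped the label, and $+1$ otherwise. The signed probability that $y'_a=h^*(x_a)$ is $(1-\eta)^2-\eta^2=\beta$. The signed probability that $y'_a\ne h^*(x_a)$ is $\eta(1-\eta)-(1-\eta)\eta=0$. The coordinates are independent, so every function $F$ satisfies
$$\mathbb E[(-1)^\sigma F(y')]=\kappa\,F(h^*(x_1),\dots,h^*(x_M)).$$
Take $F(y')$ to be the mean of $(-1)^{h(x_a)+y'_a}$ over the selection of $a$, and then average over the pool. The output $(x,y)$ of PICK satisfies $\mathbb E(-1)^{h(x)+y}=\kappa(1-2\,\mathrm{err}_{\mu_t}(h))$, which is the first claim.

By convexity, $1-2\epsilon\ge2^{-4\epsilon}$ for $\epsilon\le1/4$. Hence $\eta\le\epsilon$ implies $\kappa\ge2^{-4\epsilon M}\ge2^{-9}$. ∎

### Proof of Theorem 6

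Put
$$r=\lfloor d/180\rfloor,\qquad L=\Big\lfloor\log_2\frac{k}{40+160\epsilon n/r}\Big\rfloor.$$
Then $r\ge d/360$ and $L\ge\log_2\frac k{1+\epsilon n/d}-17$. We may assume $L\ge1$, and it suffices to prove the lower bound $rL/5$. Let $Q$ be a large prime. Below, $o(1)$ denotes a quantity that tends to zero as $Q\to\infty$ with $d,k,n,b,\epsilon$ fixed, uniformly over algorithms.

**The class.** The domain is $\{\bot\}\cup(\mathbb F_Q\times\mathbb F_Q^{2L})$. A hypothesis is given by a tuple $a=(a_1,\dots,a_{2L})$ of polynomials over $\mathbb F_Q$ of degree less than $3r$. The *exit* of a point $(v,z)$ is the least $s$ with $z_s\ne a_s(v)$, or $2L+1$ if there is none. Let $h_a(v,z)$ be the parity of the exit, and let $h_a(\bot)=0$.

**Lemma 12.** *This class has VC-dimension at most $180r$.*

*Proof.* Write $D=3r$, and consider $w=10D$ points with distinct first coordinates. Given $a$, choose $D$ of them with the largest exits, and let $s^*$ be the least exit among the chosen points. Interpolating every coordinate through the chosen points gives a tuple $\hat a$ with $\hat a_s=a_s$ for all $s<s^*$.

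A point therefore has exit less than $s^*$ under $a$ exactly when it does under $\hat a$, and in that case the two exits coincide. Every other unchosen point has exit exactly $s^*$. So the labeling is determined by:

- the chosen points and their labels;
- the parity of $s^*$;
- the set of points whose exit under $\hat a$ is less than $s^*$, for which there are at most $w+1$ possibilities given $\hat a$.

The number of labelings is at most $2(w+1)2^D\binom wD\le(20D+2)(20e)^D<2^w$, because $D\ge3$. A shattered set thus has fewer than $10D$ distinct first coordinates.

For $w$ points with a common first coordinate $v$, apply the same argument with one chosen point. That point reveals $a_s(v)$ for all $s<s^*$, and its label is the parity of $s^*$. There are at most $2w(w+1)$ labelings, which is less than $2^w$ for $w=7$. A shattered set therefore has at most six points for each $v$. It cannot contain $\bot$, so its size is at most $60D$. ∎

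**The instance.** Choose $a$ uniformly. Give the players independent *depths* $\ell_i\in\{1,\dots,L\}$ with $\Pr[\ell_i\ge j]=2^{1-j}$, and let $N_j=\{i:\ell_i\ge j\}$.

Player $i$ owns $r$ independently generated *items*. An item consists of a fair coin $c\in\{0,1\}$ and a point $(v,z)$. Here $v$ is uniform, $z_s=a_s(v)$ for $s<2\ell_i-c$, and the remaining coordinates are independent and uniform. The distribution $D_i$ gives mass $8\epsilon/r$ to the point of each item, and the remaining mass to $\bot$.

The label of an item equals its coin unless $z_{2\ell_i-c}=a_{2\ell_i-c}(v)$, which has probability $1/Q$. In the *real experiment* we use the coins as labels, which changes the law of the run by $o(1)$ in total variation. A player succeeds exactly when its classifier mislabels at most $r/8$ of its items. On inputs that are not realizable, we extend the algorithm arbitrarily within the rules of the model and cut it off at its budgets.

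For $j\le L$, the *$j$-th decoy experiment* differs from the real one in one respect. In every item owned by a member of $N_j$, all coordinates $z_s$ with $s\ge2j-1$ are independent and uniform.

The *$j$-record* of a run lists its actions in order: who acted, which bit or label was written, and the index of the item (or $\bot$) that was drawn or posted. It omits the coordinates of the points. The record *stops* as soon as $r$ distinct items owned by $N_j$ have been posted. If this never happens, it ends with one bit per player stating whether that player succeeded. The number of possible records is bounded in terms of $k,r,n,b$ alone.

**Lemma 13.** *For any fixed depths and any $j$, the laws of the $j$-record in the real and the $j$-th decoy experiment differ by $o(1)$ in total variation.*

*Proof.* Condition on the algorithm's randomness, the indices that the draws will return, the polynomials $a_1,\dots,a_{2j-2}$, and the items of the players outside $N_j$. These have the same joint law in both experiments, and the remaining polynomials are still uniform.

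Fix a record $\pi$. Let $W$ be the at most $r$ items of $N_j$ whose indices $\pi$ lists as posted, and let $U_i$ be the other items of player $i\in N_j$. The pair $(\pi,W)$ determines the blackboard, and each player can check its own actions against it. So the indicator that the record equals $\pi$ has the form
$$F_0(W)\prod_{i\in N_j}F_i(U_i,W),$$
with the same $\{0,1\}$-valued factors in both experiments.

Let $A_i=\mathbb E[F_i\mid a,W]$ in the real experiment, and let $Z_i(W)$ be the mean of $F_i(U_i,W)$ over a decoy $U_i$. Items are independent given $a$ in the real experiment, and independent outright in the decoy experiment. Hence
$$\Pr_{\rm real}[\pi]=\mathbb E_{\rm real}\Big[F_0\prod_iA_i\Big],\qquad\Pr_{\rm decoy}[\pi]=\mathbb E_{\rm decoy}\Big[F_0\prod_iZ_i\Big].$$

In the real experiment, let $U_i'$ be a fresh copy of $U_i$ generated from the same $a$. The triple $(W,U_i,U_i')$ contains at most $3r$ items. Their first coordinates are distinct except with probability at most $\zeta=9r^2/Q$. A uniform polynomial of degree less than $3r$ takes independent uniform values at $3r$ distinct arguments. The triple is therefore within total variation distance $\zeta$ of a triple of independent decoy items. It follows that
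$$\mathbb E_{\rm real}(A_i-Z_i)^2=\mathbb E_{\rm real}\big[(F_i(U_i,W)-Z_i)(F_i(U_i',W)-Z_i)\big]\le2\zeta,$$
because the product lies in $[-1,1]$ and has mean zero for independent decoy items.

Replace the $A_i$ by the $Z_i$ one at a time, and then replace the real law of $W$ by its decoy law. This gives $|\Pr_{\rm real}[\pi]-\Pr_{\rm decoy}[\pi]|\le k\sqrt{2\zeta}+\zeta$. Summing over the boundedly many records proves the lemma. ∎

**The $j$-record often stops.** Consider the $j$-th decoy experiment. The mean of $|N_j|$ is $k2^{1-j}\ge2(40+160\epsilon n/r)$. By a Chernoff bound, $|N_j|\ge40+160\epsilon n/r$ except with probability at most $e^{-10}$. The expected number of draws that return an item is at most $8\epsilon n$, so this number is at most $80\epsilon n$ except with probability at most $0.1$. When both events hold, the number $u$ of items of $N_j$ that are never drawn satisfies $u\ge r|N_j|/2\ge20$.

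Given the depths, the run and all the points, the coins of these $u$ items are independent and fair. Success requires their owners to mislabel at most $r|N_j|/8\le u/4$ of them. By Hoeffding's inequality this has probability at most $e^{-u/8}<0.09$. So the algorithm succeeds with probability at most $0.2$ in the decoy experiment.

In the real experiment, with probability at least $2/3-o(1)$, the $j$-record either stops or reports that all players succeeded. By Lemma 13 the same holds in the decoy experiment. The decoy record therefore stops with probability at least $0.46-o(1)$.

**Counting posted items.** Let $Y_j$ be the number of distinct items posted in the $j$-record whose owner has depth exactly $j$. In the decoy experiment, given $N_j$, the record is independent of the depths of the members of $N_j$. Each member has depth exactly $j$ with conditional probability at least $1/2$. Hence $\mathbb E_{\rm decoy}Y_j\ge0.23r-o(1)$, and by Lemma 13 the same bound holds in the real experiment.

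In a real run, $Y_1,\dots,Y_L$ count disjoint sets of posted items. For large $Q$, the expected number of distinct items posted on the random instance is therefore at least $rL/5$. Some fixed instance attains this bound. ∎

### Proof of Corollary 7

Let $n=\lfloor cd\log_2k/\epsilon\rfloor$ with $c=10^{-5}$, and take the class above with $b=n$. Any learner that uses $n$ samples can be simulated with shared randomness by posting every sample drawn. If it succeeds with probability $2/3$, the preceding proof shows that it posts at least $rL/5$ distinct items in expectation. It draws at most $8\epsilon n$ items in expectation.

For $k\ge k_0$ we have $L\ge\frac12\log_2k$. Thus $8cd\log_2k\ge rL/5\ge d\log_2k/3600$, a contradiction. ∎

## Appendix B: Communication-Aware Personalized Learning with Classification Noise

### Proof of Lemma 8

For an independent $\mu$ from the source, let $V_s=\mathbb E\|\mathrm{WEAK}_s(\mu,B_s)-h^*\|_\mu^2$, and put $V_{-1}=0$. We show that $V_s\le V_{s-1}+2\alpha$.

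Step $s$ of the relay produces $2^s-1$ triples $(\mu_u,q_u,K_u)$, where $K_u$ is the posted list. For the analysis, generate one more triple $(\mu,q,K)$ in the same way, and let the points of $K$ be those drawn in step 1 of $\mathrm{WEAK}_s(\mu,B_s)$. Given $B_{s-1}$, the $2^s$ triples are i.i.d. For $s=0$ there is only the extra triple, and we take $q=h^*$. In all cases $\mathbb E\|q-h^*\|_\mu^2=V_{s-1}$.

The function $\bar p=\mathrm{LS}(B_s\cup K)$ is one of the candidates of $\mathrm{WEAK}_s$, and it is a symmetric function of the triples. Since $h^*\in\mathrm{conv}(H)$, first-order optimality gives
$$\sum_{(x,y)\in B_s\cup K}(y-\bar p(x))(h^*(x)-\bar p(x))\le0.$$
Given all the pairs $(\mu_u,q_u)$, the $2^sm_s$ examples are independent. Apply Lemma 2 with $\psi(z,x,y)=(y-z)(h^*(x)-z)$ to obtain
$$\mathbb E\Big[2^{-s}\sum_u\langle q_u-\bar p,\,h^*-\bar p\rangle_{\mu_u}\Big]\le C_0\sqrt{d/(2^sm_s)}\le\alpha/2,$$
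where the sum includes the extra triple. By symmetry, all its terms have the same expectation. Pointwise,
$$(\bar p-h^*)^2=(q-h^*)^2-(q-\bar p)^2+2(q-\bar p)(h^*-\bar p).$$
Therefore $\mathbb E\|\bar p-h^*\|_\mu^2\le V_{s-1}+\alpha$.

In the selection step, $\mathbb E[(y-\eta)/\beta\mid x]=h^*(x)$. The score of a candidate $p$ thus has mean $\|p-h^*\|_\mu^2-\|h^*\|_\mu^2$, and it lies in $[-3/\beta,3/\beta]$. By Hoeffding's maximal inequality, selecting among $2^{m_s}$ candidates with $n\ge13m_s/(\alpha\beta)^2$ examples has expected excess risk at most $(3/\beta)\sqrt{2m_s\ln2/n}\le\alpha$. This proves $V_s\le V_{s-1}+2\alpha$.

Finally, rounding $p$ at $1/2$ errs only where $|p-h^*|\ge1/2$. So $\mathbb E\,\mathrm{err}_\mu(h)\le4V_j\le8(j+1)\alpha\le\gamma$. ∎

### Proof of Lemma 9

Write $e_f=\mathrm{err}_D(f)$. For a noisy example $(x,y)$, let $\xi_f=\mathbf 1[f(x)\ne y]-\mathbf 1[g(x)\ne y]$. Then $\mathbb E\xi_f=\beta(e_f-e_g)$ and $\mathbb E\xi_f^2\le e_f+e_g$.

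Put $\theta=\beta\gamma/3$. Since $\exp(-z)\le1-z+z^2$ for $|z|\le1$, we have $\mathbb E\exp(-\theta\xi_f)\le\exp(-\Delta_f)$, where
$$\Delta_f=\theta\beta\big[(1-\gamma/3)e_f-(1+\gamma/3)e_g\big].$$
Let $S_f$ be the sum of $\xi_f$ over the $n$ examples. Since $S_{\hat f}\le0$,
$$\mathbb E\exp(n\Delta_{\hat f})\le\sum_{f\in G}\mathbb E\exp(n\Delta_f-\theta S_f)\le|G|.$$
Jensen's inequality gives $n\,\mathbb E\Delta_{\hat f}\le\ln|G|$, and hence $\mathbb Ee_{\hat f}\le(1+\gamma)e_g+\gamma/M$. The function $z\mapsto1-(1-z)^M$ is concave, so
$$\mathbb E\,\phi_D(\hat f)\le\phi_D(g)+M(1-e_g)^{M-1}(\gamma e_g+\gamma/M)\le\phi_D(g)+2\gamma.$$
The last step uses $Me_g(1-e_g)^{M-1}\le1$. ∎

### Proof of Lemma 10

Let $\rho_j$ be the expectation in the statement, and put $\rho_{-1}=0$. For the analysis, let player $I$ compute a guide $f=\mathrm{STRONG}_{j-1}(I)$ and run step 2 of SOURCE for all $u=1,\dots,T$. For $j=0$, the relay makes no call to its source and returns the empty set, so we may define that source with the guide $f=h^*$. Let $g$ be the majority vote of the resulting $h_1,\dots,h_T$.

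Condition on everything posted before the construction of $B_{j,t}$ begins. Then $\mu_t$ is distributed as an output of $\mathrm{SOURCE}_{j,t}$, and it is independent of that construction. Lemma 8 gives $\mathbb E\,\mathrm{err}_{\mu_t}(h_t)\le\gamma$, and Lemma 3 gives
$$\mathbb E\,\phi_{D_I}(g)\le\rho_{j-1}+4\gamma.$$

Each $h_t$ equals $h_{j,t}^{K_t}$ for some labeling $K_t$ of the $m_j$ points drawn in step 1 of $\mathrm{WEAK}_j$. Each of these points was selected from its own fresh pool. Given $I$ and the blackboard, these $Tm_j$ pools are independent pools from $D_I$. We may therefore couple them with the pools drawn by $\mathrm{STRONG}_j(I)$, keeping the examples of its selection step independent. Under this coupling, $(K_1,\dots,K_T)$ is a key and $g$ is a candidate. Lemma 9 now gives $\rho_j\le\rho_{j-1}+6\gamma$. ∎

### Proof of Theorem 11

**Correctness.** Consider a classifier with error at most $\epsilon/2$ or greater than $\epsilon$. Its noisy error rate differs from the test threshold by at least $\beta\epsilon/4$. By monotonicity it suffices to consider the errors $\epsilon/2$ and $\epsilon$, where each mistake indicator has variance at most $\eta+\epsilon$. Bernstein's inequality then shows that the test decides wrongly with probability at most $\delta/(8kP)$. In particular, with probability at least $1-\delta/8$, no player ever keeps a classifier with error greater than $\epsilon$.

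By Lemma 10, in each phase a uniform member $I$ of $N$ satisfies $\mathbb E\,\phi_{D_I}(f_I)\le1/16$. By Markov's inequality and (2), its error exceeds $\epsilon/2$ with probability at most $1/8$. It therefore stays in $N$ with probability at most $1/4$. After $P$ phases, $\mathbb E|N|\le k4^{-P}\le\delta/2$. The total failure probability is less than $\delta$.

**Samples drawn.** Put $R=MT^2dJ^8/\beta^2$. Recall that $m_s=O(dJ^4/2^s)$, $1/\alpha=O(J^2)$ and $\ln(2M)=O(T)$. The procedures have the following costs.

- $\mathrm{WEAK}_s$ on a pick distribution draws $O(Mm_s/(\alpha\beta)^2)=O(R/(T^22^s))$ samples.
- $\mathrm{STRONG}_j$ draws $O(MT^2m_j/(\gamma\beta)^2)=O(R/2^j)$ samples.
- $\mathrm{SOURCE}_{j,t}$ calls $\mathrm{STRONG}_{j-1}$ once and $\mathrm{WEAK}_j$ fewer than $T$ times, so it draws $O(R/2^j)$ samples.

Step $s\le j$ of a relay therefore draws $2^s\cdot O(R/2^j+R/2^s)=O(R)$ samples. A phase contains at most $J^2T$ relay steps. Its final calls to $\mathrm{STRONG}_J$ draw $O(kR/2^J)=O((1+k/d)R)$ samples. Multiplying by $P$ and adding the tests gives the stated bound.

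**Communication.** A relay step posts fewer than $2^sm_s=O(dJ^4)$ samples. The center announces a multiset of fewer than $2^J\le2k$ players, which takes $O(k)$ bits. There are at most $PJ^2T$ relay steps in all, and the tests use at most $kP$ further bits. ∎

## Appendix C: Communication-Aware Centralized Learning with Classification Noise

Pooled Boosting already returns a single classifier. For higher noise rates we run the two algorithms in sequence.

**Theorem 14.** *For every $\eta<1/2$, centralized learning is possible with probability $1-\delta$ within the bounds of Theorem 11 on samples drawn and samples communicated, using $O(k\log(2+d/k)\log\frac k{\epsilon\delta})$ additional bits.*

*Proof.* Run Relayed Boosting with accuracy $\epsilon/100$ and confidence parameter $\delta/2$, and suppose it succeeds with classifiers $f_1,\dots,f_k$. Then run Pooled Boosting with accuracy $\epsilon$, confidence parameter $\delta/2$ and noise parameter $0$, where player $i$ labels its points by $f_i$. In this run $\kappa=1$, $\nu=0$ and $\tau=1/32$.

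Repeat the proof of Theorem 5, measuring player $i$'s errors against $f_i$. Lemma 3 applies with $f_i$ as both guide and target, since its proof does not use $h^*\in H$. The only other change is in (3). The function $h^*$ mislabels an output of player $i$'s PICK only if it differs from $f_i$ somewhere in the pool, which has probability at most $M\epsilon/100<\tau$. So the right side of (3) becomes $2\tau$, and we obtain $\sum_te_{i,t}\le5T/32$ for every $i$.

By Lemma 3, the output $g$ differs from $f_i$ on a pool with probability at most $5/8$. By (2), they differ on a set of $D_i$-measure at most $\epsilon/2$. Hence $\mathrm{err}_{D_i}(g)\le\epsilon/2+\epsilon/100\le\epsilon$ for every $i$. The numbers of samples drawn and communicated in the second run are dominated by the bounds of Theorem 11. ∎
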